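# Optimal Approximation Ratios for Minimum Cardinality Multiple Quasi-submodular Cover under Unit Progress

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum Cardinality Multiple Quasi-submodular Cover asks for a smallest set that maximizes $k$ non-decreasing functions simultaneously, where $f_i$ is $(\lambda_i,\mu_i)$-submodular with singleton values at most $\alpha_i$. The analysis of Zhang and Zhong charges every function with the worst ratio $\min_i\lambda_i$. Assuming that unit progress is always possible, we give a greedy algorithm with time-dependent weights whose ratio is
$$\rho=\min_{T\ge0}\Big\{T+\sum_{i=1}^k\frac{\mu_i+\alpha_ie^{-\lambda_iT}}{\lambda_i}\Big\}.$$
For real-valued functions it uses at most $k$ further elements. The ratio of the classical greedy algorithm can be $\Omega(k)$ times $\rho$. For real-valued functions and all fixed rational parameters with $\alpha_i\ge1$, the value $\rho$ is exactly optimal. A smaller ratio needs exponentially many oracle calls and, for functions given by circuits, is unattainable in polynomial time unless NP = RP. For integer-valued functions with all $\lambda_i<1$, it is optimal up to an additive term independent of the $\alpha_i$.

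**Index Terms**— Minimum cardinality cover, Quasi-submodular, Approximation algorithm, Hardness of approximation

## 1 Introduction

Let $U$ have $n$ elements and let $f:2^U\to\mathbb R^+$ be normalized and non-decreasing. Minimum Cardinality Cover is the problem
$$\min_{S\subseteq U}\{|S|:f(S)=f(U)\}.$$
Write $\Delta_uf(S)=f(S\cup\{u\})-f(S)$, $\alpha=\max_uf(\{u\})$ and $H(j)=1+\frac12+\dots+\frac1j$. The classical greedy algorithm (CGA) keeps adding an element of largest gain while that gain is positive. Its guarantees depend on how far gains can grow as the set grows.

(i) *Submodularity.* Gains never grow. Wolsey [2] proved the ratio $H(\alpha)$ for integer-valued $f$. Several simultaneous submodular constraints are treated in [5, 6].

(ii) *Submodularity ratio or gap.* Gains grow by a bounded factor or a bounded amount. Shi, Yang and Wang [3] obtained logarithmic guarantees for a single such function. Lamprou et al. [4] treat a gap with fractional values.

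(iii) *Quasi-submodularity.* Zhang and Zhong [1] allow both relaxations and cover $k$ functions at once by running CGA on their sum $f$. For integer-valued $f$, the proof of their main theorem arrives at the ratio $1+\lambda\mu+\lambda^{-1}\ln\alpha$, where $\lambda=\min_i\lambda_i$ and $\mu=\sum_i\mu_i$. This statement needs two corrections, described in Section 2.

The term $\lambda^{-1}\ln\alpha$ combines the worst ratio with the largest values, even when they come from different functions. We remove this loss. Under the unit progress conditions of Definition 2, our contributions are the following.

- We achieve the ratio $\rho$, with $k$ extra elements in the real-valued case (Theorem 1). For fixed pairs $(\lambda_i,\mu_i)$, its leading term is $\max_i\lambda_i^{-1}\ln\alpha_i$. CGA does not have this guarantee (Proposition 1).
- If the $\mu_i$ are known, the $\lambda_i$ need not be, at an arbitrarily small additive cost (Theorem 2).
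- For real-valued functions, $\rho$ is the exact approximation threshold (Theorem 4). For integer-valued functions with all $\lambda_i<1$, it is the threshold up to an additive term depending only on the pairs (Corollary 1).
- For integer-valued functions we prove that CGA has ratio $\sum_i\mu_i/\lambda_i+H(\alpha)/\lambda$ (Theorem 3). Corollary 1 gives cases in which a rounded form of this bound is exactly optimal in terms of $\alpha$.

We do not improve Wolsey's bound for integer-valued submodular functions.

Time-dependent weights come from the distorted objectives of Feldman [7] and Harshaw et al. [8], who balance one function against a linear term. Here each function receives its own distortion. Advancing several objectives simultaneously goes back to [9]. Our lower bounds hide an optimal solution, as in [10, 8], and are converted into computational hardness by the list-decoding method of Dobzinski and Vondrák [11].

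## 2 Preliminaries

All function values and parameters are represented as rationals. We write $t^+=\max\{t,0\}$.

**Definition 1** (*Quasi-submodularity* [1]). Let $\lambda\in(0,1]$ and $\mu\ge0$. A function $f$ is $(\lambda,\mu)$-submodular if
$$\Delta_uf(A)\ge\lambda\Delta_uf(B)-\mu\qquad\text{for all }A\subseteq B\subseteq U,\ u\notin B.$$

A function may satisfy several incomparable pairs, and our algorithm can use them all. We therefore give each $f_i$ a finite nonempty set $P_i$ of valid pairs and put
$$b_i(g)=\min_{(\lambda,\mu)\in P_i}\frac{g+\mu}{\lambda},\qquad \psi_i(z)=\max_{(\lambda,\mu)\in P_i\cup\{(0,0)\}}(\lambda z-\mu).$$
The hypothesis on $f_i$ then reads $\Delta_uf_i(B)\le b_i(\Delta_uf_i(A))$. Both $b_i$ and $\psi_i$ are non-decreasing, and $\psi_i$ is 1-Lipschitz. For $g,z\ge0$,
$$b_i(g)\ge g,\qquad 0\le\psi_i(z)\le z,\qquad z\le b_i(g)\iff\psi_i(z)\le g.\tag{1}$$
The *single-pair case* is $P_i=\{(\lambda_i,\mu_i)\}$. In that case we write $\lambda=\min_i\lambda_i$ and $\nu=\sum_i\mu_i/\lambda_i$.

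**Definition 2** (*Multiple Quasi-submodular Cover with unit progress*). Let $f_1,\dots,f_k$ be normalized and non-decreasing, with valid pairs $P_1,\dots,P_k$. Put $f=\sum_if_i$ and $r_i(S)=f_i(U)-f_i(S)$, and assume $f(U)>0$. A *cover* is a set $S$ with all $r_i(S)=0$, and $opt$ is the least size of a cover. We consider two classes of instances.

- **(I)** The sum $f$ is integer-valued, and every non-cover $S$ has an element $u$ with $\Delta_uf(S)>0$.
- **(R)** Values need not be integers, and for every $i$ and $S$ some $u$ has $\Delta_uf_i(S)\ge\min\{1,r_i(S)\}$.

To *complete* a set $S$, run CGA from $S$ on $f$ in class (I), and on $f_1,\dots,f_k$ in turn in class (R). This adds at most $\sum_ir_i(S)$ and $\sum_i\lceil r_i(S)\rceil$ elements, respectively.

**Remarks.**

(i) Class (I) is the setting of [1]. Progress is stated there as Lemma 1(iii), but it has to be assumed. The indicator function of $\{a,b\}\subseteq S$ is $(1,1)$-submodular, and CGA stops on it at the empty set.

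(ii) The term $\lambda\mu$ of [1] is too small even with progress. Let $U=\{a,b\}\cup W$ with $|W|=5$. Put $f(S)=5$ if $a,b\in S$, and $f(S)=\min\{5,|S|\}$ otherwise. This function is $(\frac12,1)$-submodular with $\alpha=1$ and $opt=2$. CGA may return $W$, giving ratio $5/2>3/2$.

**Definition 3.** For $a\in\mathbb R_{\ge0}^k$, let $z_i$ solve $z_i'=-\psi_i(z_i)$ with $z_i(0)=b_i(a_i)$. Define
$$\rho(a)=\min_{T\ge0}\Big\{T+\sum_{i=1}^kz_i(T)\Big\}.$$
Given bounds $\alpha_i\ge1$ on the singleton values of $f_i$, put $\rho=\rho(\alpha_1,\dots,\alpha_k)$.

In the single-pair case $z_i(t)=(\mu_i+a_ie^{-\lambda_it})/\lambda_i$, which gives the formula in the abstract.

## 3 Greedy approximation algorithm

Fix an optimal cover $O$ and numbers
$$a_i\ge\frac1{opt}\sum_{o\in O}f_i(\{o\}).\tag{2}$$
For example, $a_i=\alpha_i$ is allowed. We first record what $O$ guarantees for each function separately.

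**Lemma 1.** *Let $m=opt$. For all $i$, $S$ and $(\lambda',\mu')\in P_i\cup\{(0,0)\}$,*
$$\frac1m\sum_{o\in O}\Delta_of_i(S)\ge\frac{\lambda'}m r_i(S)-\mu'.$$
*In particular, $f_i(U)\le m\,b_i(a_i)$.*

*Proof.* The pair $(0,0)$ is trivial. For any other pair, write $O=\{o_1,\dots,o_m\}$ and sum the inequalities
$$\Delta_{o_j}f_i(S)\ge\lambda'\Delta_{o_j}f_i(S\cup\{o_1,\dots,o_{j-1}\})-\mu',$$
which also hold when $o_j\in S$. The gains on the right add up to $r_i(S)$. Taking $S=\emptyset$ gives the last claim. $\square$

**Lemma 2.** *Let $m\ge1$, $0\le\zeta_{i,0}\le b_i(a_i)$ and*
$$\zeta_{i,s+1}=\zeta_{i,s}-\psi_i(\zeta_{i,s})/m.\tag{3}$$
*Then all $\zeta_{i,s}$ are non-negative, and some integer $L\ge0$ satisfies $L+m\sum_i\zeta_{i,L}\le m\rho(a)$.*

*Proof.* Non-negativity follows from (1). Let $\tilde\zeta_i$ interpolate the points $(s/m,\zeta_{i,s})$ linearly. On the $s$th interval its slope is $-\psi_i(\zeta_{i,s})\le-\psi_i(\tilde\zeta_i(t))$. Hence $\tilde\zeta_i-z_i$ is non-increasing wherever it is positive. It starts non-positive, so $\tilde\zeta_i\le z_i$ throughout. The piecewise linear function $t+\sum_i\tilde\zeta_i(t)$ attains its minimum at some point $L/m$, and this minimum is at most $\rho(a)$. $\square$

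The distorted greedy algorithm (DGA) guesses $m=opt$ and uses $m\zeta_{i,s}$ as a target for $r_i$ after $s$ steps. An individual target may be missed, but a weighted sum of them is always met.

**Algorithm 1** DGA

For each $m=1,\dots,n$, do the following.

1. Set $\zeta_{i,0}=f_i(U)/m$ and compute $\zeta_{i,s}$ for $s\le n$ by (3). Let $(\lambda_{i,s},\mu_{i,s})$ attain the maximum defining $\psi_i(\zeta_{i,s})$.
2. Choose $L\in\{0,\dots,n\}$ minimizing $L+m\sum_i\zeta_{i,L}$.
3. Set $w_{i,L}=1$ and $w_{i,s}=(1-\lambda_{i,s}/m)\,w_{i,s+1}$ for $s<L$.
4. Start from $S_0=\emptyset$. For $s=0,\dots,L-1$, choose $u_s\in U$ maximizing $\sum_iw_{i,s+1}\Delta_uf_i(S_s)$ and put $S_{s+1}=S_s\cup\{u_s\}$.
5. Complete $S_L$.

Return the smallest cover found.

**Theorem 1.** *DGA runs in polynomial time with $O(kn^3)$ oracle calls. For every $a$ satisfying (2), its cover has size at most $\rho(a)\,opt$ in class (I), and at most $\rho(a)\,opt+k$ in class (R).*

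*Proof.* Each value of $m$ needs $O(kn^2)$ calls, and all numbers have polynomial length. Consider $m=opt$ and put
$$\Phi_s=\sum_iw_{i,s}\big(r_i(S_s)-m\zeta_{i,s}\big).$$
The weights are non-negative, and $u_s$ is at least as good as the average element of $O$. Lemma 1 therefore gives
$$\sum_iw_{i,s+1}r_i(S_{s+1})\le\sum_iw_{i,s+1}\Big[\Big(1-\frac{\lambda_{i,s}}m\Big)r_i(S_s)+\mu_{i,s}\Big].$$
By (3),
$$m\zeta_{i,s+1}=\Big(1-\frac{\lambda_{i,s}}m\Big)m\zeta_{i,s}+\mu_{i,s}.$$
Multiplying these identities by $w_{i,s+1}$ and subtracting yields $\Phi_{s+1}\le\Phi_s$. Since $\Phi_0=0$ and $w_{i,L}=1$, we obtain
$$|S_L|+\sum_ir_i(S_L)\le L+m\sum_i\zeta_{i,L}.$$
If the integer supplied by Lemma 2 is at most $n$, the right side is at most $m\rho(a)$, and completion gives both claims. Otherwise $n<m\rho(a)$, and every cover satisfies them. $\square$

We note two consequences for the single-pair case. Choosing $T$ so that every term $\alpha_ie^{-\lambda_iT}/\lambda_i$ is at most $1/k$ gives
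$$\rho\le1+\nu+\max_i\frac1{\lambda_i}\ln\frac{k\alpha_i}{\lambda_i}.\tag{4}$$
If equality holds in (2), then $\sum_ia_i\le\alpha$. For $\alpha\ge1$, the choice $T=\lambda^{-1}\ln\alpha$ then gives $\rho(a)\le\nu+(1+\ln\alpha)/\lambda$. At $\lambda=1$ this is the bound of [1].

Next we show that a sharper analysis of CGA could not give Theorem 1.

**Proposition 1.** *For each fixed $k$ there is a sequence of instances in class (I), with all $\mu_i=0$, on which the ratio of CGA is at least $(k/4-o(1))\rho$.*

*Proof.* Let $U$ be the disjoint union of a two-element set $O$ and sets $B_1,\dots,B_k$ of size $N\ge2$. Put $q_i=2^i$ and $A_k=0$. For $i=k,\dots,1$ define
$$p_{i,0}=0,\qquad p_{i,s+1}=p_{i,s}+\Big\lfloor\frac{p_{i,s}+A_i}{q_i}\Big\rfloor+1,\qquad A_{i-1}=A_i+p_{i,N}.$$
Let $r_i(S)$ be $p_{i,|B_i\setminus S|}$ multiplied by $q_i+1$, $q_i$ or $0$, according as $|S\cap O|$ is $0$, $1$ or $2$. Put $f_i=r_i(\emptyset)-r_i$.

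The sequence $p_{i,s}$ is increasing and convex in $s$, so gains of elements of $B_i$ never grow. An unused element of $O$ gains $p_{i,|B_i\setminus S|}$ or $q_i$ times that amount. Thus $f_i$ is $(1/q_i,0)$-submodular, the instance is in class (I), and $opt=2$.

Suppose $S$ is a non-cover disjoint from $O$. Let $i$ be the first index with $B_i\not\subseteq S$, and let $s+1=|B_i\setminus S|$. In $f$, an element of $O$ gains at most
$$p_{i,s+1}+A_i<(q_i+1)(p_{i,s+1}-p_{i,s}).$$
The right side is the gain of an element of $B_i\setminus S$. So CGA never selects from $O$, and its ratio is $kN/2$.

Each step of the recurrence multiplies $p_{i,s}+A_i+q_i$ by at most $1+1/q_i$. Hence $A_{i-1}+1\le(A_i+1)q_ie^{N/q_i}$. The valid singleton bound $\alpha_i=(q_i+1)p_{i,N}$ therefore satisfies $\ln\alpha_i\le2N/q_i+O_k(1)$. By (4), $\rho\le2N+O_k(1)$. Let $N\to\infty$. $\square$

Submodularity ratios are often unknown. One ratio can be guessed on a grid [8], but a grid for $k$ ratios has exponential size. Instead, we let each failed run supply a cutting plane.

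**Theorem 2.** *In the single-pair case, suppose the $\mu_i$ are given and the $\lambda_i$ are not. For each $\varepsilon\in(0,1)$, the size bounds of Theorem 1, increased by $\varepsilon$, can be attained deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* We use the central-cut ellipsoid method [12, Section 3.2]. It starts from a ball and receives, for each point it queries, a half-space with that point on its boundary. In time polynomial in the data and $\log(1/v)$, it reduces the part of the ball lying in all these half-spaces to volume below $v$.

Run the method for every $m\in\{1,\dots,n\}$ and $L\in\{0,\dots,n\}$, starting from a ball containing $[-1,1]^k$. A query outside this cube is answered by a half-space containing the cube. For a query $\theta$ in the cube, perform steps 4 and 5 of DGA with $w_{i,s}=(1-\theta_i/m)^{L-s}$ and record the cover. At each step $s$, test whether
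$$\sum_iw_{i,s+1}\Delta_{u_s}f_i(S_s)\ge\sum_iw_{i,s+1}\Big(\frac{\theta_i}m r_i(S_s)-\mu_i\Big).$$

If the test fails at step $s$, return the half-space of all $\theta'$ with
$$\sum_iw_{i,s+1}r_i(S_s)(\theta_i'-\theta_i)\le0.$$
If all tests pass, telescoping gives
$$\sum_ir_i(S_L)\le G(\theta):=\sum_i\Big[f_i(U)\Big(1-\frac{\theta_i}m\Big)^L+\mu_i\sum_{s=0}^{L-1}\Big(1-\frac{\theta_i}m\Big)^s\Big].$$
The function $G$ is convex on the cube, and we return the half-space $\nabla G(\theta)\cdot(\theta'-\theta)\le0$. In either case, a zero normal vector ends the run. We finally output the smallest recorded cover.

Let $m=opt$ and $\theta^*=(\lambda_1,\dots,\lambda_k)$. By Lemma 1, a failed test implies $\sum_iw_{i,s+1}r_i(S_s)(\lambda_i-\theta_i)<0$. So its normal is nonzero, and its half-space contains every $\theta'\le\theta^*$.

On the cube, $\|\nabla G\|_1\le n2^n\sum_i(f_i(U)+n\mu_i)$. We can therefore compute $\eta\in(0,1]$, of polynomial length, such that $G\le G(\theta^*)+\varepsilon$ on the box $\prod_i[\lambda_i-\eta,\lambda_i]$. Take $v=\eta^k$. Then either a gradient vanishes or a gradient cut removes a point of this box. In both cases, convexity shows that some query passes all tests and has $G(\theta)\le G(\theta^*)+\varepsilon$.

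Finally, $f_i(U)\le m\,b_i(a_i)$ gives
$$G(\theta^*)\le m\sum_i\frac{\mu_i+a_i(1-\lambda_i/m)^L}{\lambda_i}.$$
The right side is $m\sum_i\zeta_{i,L}$ for the sequence (3) started at $b_i(a_i)$. Apply Lemma 2 as in Theorem 1. $\square$

When only the total $\alpha$ is specified, integrality gives a harmonic bound. The proof is the standard charging argument (cf. [2, 3]).

**Theorem 3.** *In class (I), let $\beta\ge0$ be non-decreasing with $\Delta_uf(B)\le\beta(\Delta_uf(A))$ for all $A\subseteq B$ and all $u$. Then CGA has ratio at most*
$$h_\beta(\alpha)=\beta(0)+\sum_{j=1}^\alpha\frac{\beta(j)-\beta(j-1)}j.$$
*In the single-pair case, CGA therefore has ratio at most $\nu+H(\alpha)/\lambda$.*

*Proof.* Let $m=opt$. If CGA gains $g$ at $S$, telescoping over $O$ gives $f(U)-f(S)\le m\beta(g)$. In particular, $f(U)\le m\beta(\alpha)$.

This step moves the residual $f(U)-f(S)$ across an interval of length $g$. Spread its unit cost over that interval with density $1/g\le1$. Any point above $m\beta(j-1)$ is crossed with $g\ge j$, so its density is at most $1/j$. Integrating gives the bound $m\,h_\beta(\alpha)$. For the last claim take $\beta(j)=\nu+j/\lambda$. $\square$

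## 4 Optimality of the ratios

In this section $k$ and all parameters are fixed. We call $\gamma$ a *barrier* for a class if the following holds for all constants $0<\gamma'<\gamma$ and $c_0\ge0$. Every algorithm that finds a cover of size at most $\gamma'opt+c_0$ with probability at least $2/3$

- makes $2^{\Omega(n)}$ oracle calls in the worst case, for infinitely many $n$, and
- cannot run in polynomial time on instances of the class given by circuits, unless NP = RP.

We first reduce the task to constructing functions of two counters.

**Lemma 3.** *Let $\gamma>0$ and let $C$ be a positive integer. Suppose that for all large $m$ there are functions $R_i(x,y)$ on $\{0,\dots,m\}\times\mathbb Z_{\ge0}$, non-increasing in both arguments and computable in time polynomial in $m+y$. Put*
$$X_i(x,y)=R_i(x,y)-R_i(x+1,y),\qquad Y_i(x,y)=R_i(x,y)-R_i(x,y+1).$$
*Assume the following, wherever the terms are defined.*

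*(a) $R_i(m,0)\le0$, $R_i(0,Cm)\le0$ and $R_i(0,0)\le Cm$.*

*(b) If $x\le x'$, $y\le y'$ and $R_i(x,y)>0$, then*
$$X_i(x',y')\le b_i(X_i(x,y)),\qquad Y_i(x',y')\le b_i(Y_i(x,y)).$$
*If moreover $x=0$, then $X_i(x',y')\le b_i(Y_i(0,y))$.*

*(c) $y+\sum_iR_i(0,y)^+\ge\gamma m$ for all $y$.*

*Then $\gamma$ is a barrier for class (R). The instances used satisfy*
$$f_i(\{u\})\le\max\{1,Y_i(0,0)\},\qquad f(\{u\})\le\max\Big\{1,\sum_iY_i(0,0)\Big\}.$$
*If all $R_i$ are integer-valued, so are all $f_i$, and the instances also lie in class (I).*

*Proof. Construction.* Choose a rational $\delta>0$ with $\gamma'<(1-\delta)\gamma$. For large $\ell$, put $c=\lceil\delta\ell\rceil$ and $m=\ell-c$, so that $\gamma'\ell+c_0<\gamma m$.

Let $Z=\{1,\dots,\ell\}\times\Sigma$, for an alphabet $\Sigma$ chosen below. The ground set is the disjoint union of $Z$ and sets $W_1,\dots,W_k$ of size $Cm$. The hidden set $O\subseteq Z$ is either empty or the graph of a map $\{1,\dots,\ell\}\to\Sigma$. Define
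$$x(S)=(|S\cap O|-c)^+,\qquad y(S)=|S\cap Z|-x(S),$$
$$r_i(S)=\big(R_i(x(S),y(S))-|S\cap W_i|\big)^+,\qquad f_i=r_i(\emptyset)-r_i.$$

Adding a new element of $Z$ raises exactly one counter by one. The gain of $u\notin S$ in $f_i$ is $\min\{D,r_i(S)\}$, where

- $D=1$ if $u\in W_i$, and $D=0$ if $u\in W_j$ with $j\ne i$;
- $D=X_i(x(S),y(S))$ if $u\in O$ and $|S\cap O|\ge c$;
- $D=Y_i(x(S),y(S))$ otherwise.

Let $S\subseteq S'$ and $u\notin S'$, and let $D'$ be the corresponding value at $S'$. If $r_i(S)=0$, both gains vanish. Otherwise (b) and (1) give $D'\le b_i(D)$, because the only possible change of type is from $Y_i$ to $X_i$, and it requires $x(S)=0$. Also $r_i(S')\le r_i(S)\le b_i(r_i(S))$. Since $b_i$ is non-decreasing, all pairs of $P_i$ are valid for $f_i$.

If $r_i(S)>0$, then by (a) some element of $W_i$ is unused, and it gains $\min\{1,r_i(S)\}$. This proves progress. The singleton bounds hold because $c\ge1$.

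If $O$ is a graph, it is a cover by (a), so $opt\le\ell$. If $O=\emptyset$, every cover has size at least $\gamma m$ by (c). By (a), the two instances can differ at $S$ only if
$$|S\cap Z|\le(C+1)\ell\quad\text{and}\quad|S\cap O|>c.\tag{5}$$

*Oracle bound.* Take $|\Sigma|=\lceil2e(C+1)/\delta\rceil$, so that $n=O(\ell)$, and choose the map uniformly at random. A fixed set $S$ satisfies (5) with probability at most
$$\binom{(C+1)\ell}{c}|\Sigma|^{-c}\le2^{-c}.$$
Fix the random bits of an algorithm making at most $t$ calls, and run it with $O=\emptyset$. With probability at least $1-(t+1)2^{-c}$, neither its queries nor its output satisfy (5) for the random graph. It then returns the same set on the graph instance. That set is either a non-cover or has size at least $\gamma m>\gamma'opt+c_0$. Hence $t=2^{\Omega(n)}$.

*Circuits.* We use two known theorems. First, if formulas with exactly one satisfying assignment can be distinguished from unsatisfiable formulas in randomized polynomial time, then NP = RP [13]. Second, given $N$ distinct points of $\mathbb F_\ell^2$, all polynomials of degree at most $v$ passing through more than $\sqrt{vN}$ of them can be listed in time polynomial in $N$, $v$ and $\ell$ [14].

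Take a formula with $v$ variables and at most one satisfying assignment. Choose a sufficiently large prime $\ell=\Theta(v)$ with $\delta^2\ell>(C+1)v$, and identify $Z$ with $\mathbb F_\ell^2$. Read an assignment as the coefficient vector of a polynomial of degree below $v$. Let $O$ be the graph of the polynomial of the satisfying assignment, or empty if there is none.

If $|S\cap Z|>(C+1)\ell$, all $r_i(S)$ vanish. Otherwise, since $c>\sqrt{v(C+1)\ell}$, we can list the polynomials through more than $c$ points of $S\cap Z$ and test each against the formula. This determines $x(S)$. Circuits for the $f_i$ can thus be built from the formula in polynomial time. Run the approximation algorithm on them, and accept if it returns a cover of size below $\gamma m$. This distinguishes the two kinds of formulas. $\square$

**Theorem 4.** *For all $k$, all $P_1,\dots,P_k$ and all $\alpha_1,\dots,\alpha_k\ge1$, the number $\rho$ is a barrier for the instances of class (R) with $f_i(\{u\})\le\alpha_i$ for all $i$ and $u$.*

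*Proof.* Fix a rational $\eta\in(0,1]$. Define $Q_i(0)=m\,b_i(\alpha_i)$ and
$$d_i(y)=\min\big\{Q_i(y),\ \max\{\eta,\psi_i(Q_i(y)/m)\}\big\},\qquad Q_i(y+1)=Q_i(y)-d_i(y).$$
Both $Q_i$ and $d_i$ are non-negative and non-increasing. Put
$$R_i(x,y)=(1-x/m)\,Q_i(y).$$
Condition (a) holds for $C\ge\max_ib_i(\alpha_i)/\eta$.

The differences $X_i=Q_i(y)/m$ and $Y_i=(1-x/m)d_i(y)$ are non-increasing in both arguments. Moreover $\psi_i(Q_i(y)/m)\le d_i(y)$, so (1) gives $Q_i(y)/m\le b_i(d_i(y))$. This proves (b). Also $Y_i(0,0)\le\alpha_i$.

For (c), let $z_i$ be as in Definition 3 with $a_i=\alpha_i$. The map $E_i(z)=z-\psi_i(z)/m$ is non-decreasing and 1-Lipschitz. Since $|z_i'|\le\alpha_i$ and $\psi_i$ is 1-Lipschitz,
$$z_i\Big(\frac{y+1}m\Big)\le E_i\Big(z_i\Big(\frac ym\Big)\Big)+\frac{\alpha_i}{m^2},\qquad \frac{Q_i(y+1)}m\ge E_i\Big(\frac{Q_i(y)}m\Big)-\frac\eta m.$$
By induction, $Q_i(y)\ge m\,z_i(y/m)-y(\eta+\alpha_i/m)$. For $y\le\rho m$, it follows that
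$$y+\sum_iQ_i(y)\ge\rho m\Big(1-k\eta-\frac1m\sum_i\alpha_i\Big).$$
For larger $y$ this inequality is trivial. So (c) holds for any $\gamma<\rho$ once $\eta$ is small and $m$ is large. Lemma 3 completes the proof. $\square$

Trying all sets of size at most $k/\varepsilon$ before running DGA gives ratio $\rho+\varepsilon$ in class (R). Thus $\rho$ is the exact threshold for that class. We now turn to integer values.

**Theorem 5.** *In the single-pair case, put $\beta_i(j)=\lfloor(j+\mu_i)/\lambda_i\rfloor$. Suppose $\mu_1\ge\lambda_1$ or $\lambda_1<1$. Let $K=0$ if $\mu_1\ge\lambda_1$, and $K=\lceil2/(\lambda_1(1-\lambda_1))\rceil$ otherwise. For every integer $\alpha\ge1$,*
$$\Gamma=h_{\beta_1}(\alpha)+\sum_{i\ge2}\beta_i(0)-K$$
*is a barrier for class (I). This holds even when all $f_i$ are integer-valued, $f(\{u\})\le\alpha$ for all $u$, and $f_i(\{u\})\le1$ for $i\ge2$.*

*Proof.* Put $Q(0)=m\beta_1(\alpha)$ and $Q(y+1)=Q(y)-d(y)$, where $d(y)=0$ if $Q(y)=0$, and otherwise
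$$d(y)=\min\{j\in\mathbb Z_{\ge1}:Q(y)\le m\beta_1(j)\}.$$
Since $\beta_1(j-1)\ge j-1$, the sequence $Q$ stays non-negative. The sequence $d$ is non-increasing and at most $\alpha$.

Steps of size $j\ge2$ cross the interval $(m\beta_1(j-1),m\beta_1(j)]$, apart from an initial portion shorter than $\alpha$. Steps of size one cross $(0,m\beta_1(1)]$ in the same way. Hence $Q$ first vanishes at a time $\tau\ge m\,h_{\beta_1}(\alpha)-\alpha^2$. Every earlier step has size at least one, so
$$y+Q(y)\ge\tau\quad\text{for all }y.\tag{6}$$

Fix an integer $M\ge\max\{1,\Gamma\}$. Put $F(x,y)=(1-x/m)Q(y)$ and
$$R_1(x,y)=\lceil F(x,y)\rceil-Km,\qquad R_i(x,y)=\beta_i(0)(m-x)-(y-Mm)^+\quad(i\ge2).$$
Condition (a) holds for a large constant $C$. Also $Y_1(0,0)\le\alpha$, and $Y_i(0,0)=0$ for $i\ge2$. For any $\gamma<\Gamma$ and large $m$, condition (c) follows from (6) when $y\le Mm$, and is trivial otherwise.

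It remains to check (b). Let $i\ge2$. If $\beta_i(0)=0$, then $R_i$ is never positive. Otherwise all its differences are at most $\beta_i(0)\le b_i(0)$.

For $i=1$, the last inequality of (b) follows from
$$X_1(x',y')\le\lceil Q(y)/m\rceil\le\beta_1(d(y))\le b_1(Y_1(0,y)).$$
Each difference of $R_1$ is the floor or ceiling of the corresponding difference of $F$, and the differences of $F$ are non-increasing in both arguments. So if a difference of $R_1$ equals $j$ at $(x,y)$, the same kind of difference is at most $j+1$ at $(x',y')$. It therefore suffices to show $b_1(j)\ge j+1$, that is,
$$j(1-\lambda_1)+\mu_1\ge\lambda_1.$$

This is immediate if $\mu_1\ge\lambda_1$. Otherwise $\mu_1<1$, and $R_1(x,y)>0$ gives $F(x,y)>Km$. The two differences of $F$ at $(x,y)$ then satisfy
$$\frac{Q(y)}m>K,\qquad\Big(1-\frac xm\Big)d(y)\ge\lambda_1\frac{F(x,y)}m-\mu_1\ge\lambda_1K-1.$$
Both are at least $1/(1-\lambda_1)$. After rounding, $j\ge\lambda_1/(1-\lambda_1)$, as required. $\square$

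**Corollary 1.** *Consider the single-pair case in class (I), with every $f_i$ integer-valued and with integer singleton bounds.*

*(i) If $k=1$ and $\mu_1\ge\lambda_1$, the optimal ratio is exactly $h_{\beta_1}(\alpha)$.*

*(ii) If $\lambda_1=\lambda$ is the reciprocal of an integer and $\mu_1\ge\lambda_1$, the optimal ratio in terms of the pairs and $\alpha$ is exactly*
$$\sum_i\lfloor\mu_i/\lambda_i\rfloor+H(\alpha)/\lambda.$$

*(iii) If all $\lambda_i<1$, then $\rho$ is optimal up to an additive term depending only on the pairs.*

*Proof.* Part (i) combines Theorems 3 and 5. In (ii), $\beta_i(j)\le\beta_i(0)+j/\lambda$, with equality for $i=1$. Theorem 3 with $\beta(j)=\sum_i\beta_i(0)+j/\lambda$ thus matches Theorem 5.

For (iii), relabel so that index 1 attains $T=\max_i\lambda_i^{-1}\ln\alpha_i$. Then $\rho\le T+\nu+\sum_i1/\lambda_i$. Summation by parts and $\beta_1(j)\ge j/\lambda_1-1$ give
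$$h_{\beta_1}(\alpha_1)=\sum_{j=1}^{\alpha_1-1}\frac{\beta_1(j)}{j(j+1)}+\frac{\beta_1(\alpha_1)}{\alpha_1}\ge\frac{H(\alpha_1)}{\lambda_1}-1\ge T-1.$$
Apply Theorem 5 with $\alpha=\alpha_1$. $\square$

## 5 Application

### 5.1 Quota Domination in Multiplex Networks

Let $G_i=(V,E_i)$, $1\le i\le k$, be layers with maximum degrees $\delta_i$ and closed neighborhoods $N_i[v]$. A node dominated $j$ times in layer $i$ earns an integer reward $\varphi_i(j)$, with $\varphi_i(0)=0$ and $\varphi_i(1)=1$. The increments of $\varphi_i$ lie in $[1,q_i]$ up to a saturation level and are zero afterwards, so several dominators may reinforce one another.

We seek a smallest $D\subseteq V$ that reaches an attainable positive integer quota $t_i$ in every layer. The multiplex dominating set problem considered in [1] is the case $\varphi_i(j)=\min\{j,1\}$ and $t_i=|V|$. Put
$$f_i(D)=\min\Big\{t_i,\ \sum_{v\in V}\varphi_i(|N_i[v]\cap D|)\Big\}.$$
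A later increment of $\varphi_i$ is at most $q_i$ times an earlier one, and summation and truncation preserve this property of gains. So $f_i$ is $(1/q_i,0)$-submodular, with singleton values at most $\delta_i+1$. Zero gains remain zero, so the instance lies in class (I). By (4), DGA has ratio at most
$$1+\max_i\,q_i\ln\big(kq_i(\delta_i+1)\big).$$

For example, take one ordinary layer of degree $\delta$ and one bounded-degree layer with a fixed reinforcement $q$. Our ratio is $\ln\delta+O_q(1)$, whereas the leading term in [1] is $q\ln\delta$.

### 5.2 Covers in Which Zero Gains Persist

Suppose each $f_i$ is integer-valued and $(\lambda_i,\mu_i)$-submodular, and that $\Delta_uf_i(A)=0$ implies $\Delta_uf_i(B)=0$ for all $B\supseteq A$. Progress is then automatic. Order the numbers $\nu_i=\mu_i/\lambda_i$ so that $\nu_1\ge\dots\ge\nu_k$.

An element of total gain $j$ has positive gain in at most $j$ functions. Theorem 3 therefore applies with $\beta(j)=j/\lambda+\sum_{i\le\min\{j,k\}}\nu_i$, and CGA has ratio at most
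$$\frac{H(\alpha)}\lambda+\sum_{i=1}^k\frac{\nu_i}i.$$
For $k$ functions with $\lambda_i=1$ and a common integer gap $\mu\ge1$, the term $k\mu$ of [1] drops to $\mu H(k)$. Without persistence, Corollary 1(ii) shows that $k\mu$ is unavoidable.

## 6 Conclusion

Weighting each function according to its own quasi-submodularity gives the ratio $\rho$ under unit progress, and this is the exact threshold for real-valued functions. For integer-valued functions we determined the threshold exactly, or up to an additive term, in the cases of Corollary 1. Its exact value in the other integer-valued cases, which include ordinary submodular cover, is not settled here.
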